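\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, geometry}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\iprod}[2]{\left\langle {#1}, {#2} \right\rangle}

\title{Everything is cheap:\\ small spectrahedral shadows with prescribed facial dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roshchina and Tun\c{c}el showed that every nonempty finite set $I$ of nonnegative integers is the set of dimensions of the nonempty faces of a spectrahedron. They asked how small the matrices can be if projections of spectrahedra are allowed. Let $n=\max I-\min I\ge 1$. For every such $I$ we construct a closed, facially exposed spectrahedral shadow with these facial dimensions, using matrices of size at most $2\sqrt n+9\log_2 n+12$. We also prove that every closed realisation needs size at least $2\sqrt{n-1}-|I|+2$. The optimal size of a closed realisation is therefore $2\sqrt n+O(\log n)$ in the worst case, and $(2+o(1))\sqrt n$ whenever $|I|=o(\sqrt n)$. For arbitrary $I$ it is determined within a factor of $\sqrt2+o(1)$. The lower bound comes from a bound on the dimension of a closed, line-free spectrahedral shadow in terms of its size and the length of its chains of faces, which is sharp up to an additive constant of $2$.
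\end{abstract}

\vspace{0.5cm}

{\bf MSC:} 90C22, 90C25, 52A20, 14P10

\section{Introduction}

Auxiliary variables can greatly shorten the description of the feasible region of an optimisation problem. It is therefore natural to ask which features of the boundary of a convex set remain expensive once such variables are allowed. This paper studies that question for semidefinite programming and for the dimensions of faces. Let $\Sym^d$ be the space of real symmetric $d$-by-$d$ matrices with the trace inner product, and let $\Sym^d_+$ be the cone of positive semidefinite matrices. A set $C$ is a \emph{spectrahedral shadow of size $d$} if
\begin{equation}\label{eq:shadow}
C=\Big\{x \,:\, A_0+\sum_i x_iA_i+\sum_j y_jB_j\succeq 0 \ \text{ for some } y\Big\}
\end{equation}
for finitely many matrices $A_i,B_j\in\Sym^d$. If there are no variables $y_j$, then $C$ is a \emph{spectrahedron}. The \emph{facial dimension signature} of a convex set, or \emph{signature} for short, is the set of dimensions of its nonempty faces. A convex set is \emph{facially exposed} if each nonempty proper face is its intersection with a supporting hyperplane.

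Roshchina, Sang and Yost \cite{RSY} proved that every finite set of nonnegative integers containing $0$ is the signature of a compact convex set. Roshchina and Tun\c{c}el \cite{RT} realised every signature by a spectrahedron, by intersecting a ball with one cylinder for each intermediate dimension. In $\R^n$ the size of the resulting matrix inequality can be of order $n^2$. In \cite[Section~4.2, Question~3]{RT} they asked for the optimal sizes of realisations by spectrahedral shadows. Two of their other questions, which concern polars, were recently answered by Ma and Sun \cite{MaSun}.

Known lower bounds on the size of a given shadow use its dimension, the presence of a long chain of faces, or the degree of an algebraic boundary; see \cite{GPT,FSED,FGPST}. The result closest to ours is due to Li and Shu \cite{LiShu}. They proved that the $n$-dimensional Euclidean ball needs size $n$ as a spectrahedron, which sharpens a theorem of Kummer \cite{Kummer}, and size $\lceil 2\sqrt{n-1}\,\rceil$ as a shadow. Their bounds are tight, and extend to other convex sets in terms of the dimension of the set of extreme points.

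The ball has signature $\{0,n\}$. Our first main result says that no signature is more expensive than this one, apart from a logarithmic term.

\begin{theorem}[Everything is cheap]\label{thm:upper}
Let $I$ be a finite set of nonnegative integers with $n=\max I-\min I\geq1$. There is a closed convex set $S\subseteq\R^{\max I}$ with signature $I$ such that
\begin{enumerate}
\item $S$ is a spectrahedral shadow of size at most $2\sqrt n+\min\{9\log_2n+12,\ 2|I|\}$;
\item $S$ is facially exposed;
\item $S$ is compact if $0\in I$.
\end{enumerate}
\end{theorem}

Some signatures can be realised more cheaply. The cone $\Sym^d_+$ has dimension $n=\binom{d+1}2$, so its size is about $\sqrt{2n}$. Our second main result shows that any substantial saving on $2\sqrt n$ requires a long chain of faces, and hence many different facial dimensions. Put
\[
N(d,m):=1+\left\lfloor\frac{(d+m)^2}{4}\right\rfloor-\binom m2 .
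\]

\begin{theorem}\label{thm:lower}
Let $C$ be a closed spectrahedral shadow of size $d$ with signature $I$, and let $n=\max I-\min I\ge1$. Let $m\ge 0$ be an integer such that every chain of nonempty faces of $C$ has at most $m+2$ members; one may always take $m=|I|-2$. Then
\[
d\geq 2\sqrt{n-1}-m,
\]
and if $m\le d-1$, then $n\le N(d,m)$.
\end{theorem}

The bound $N(d,m)$ is within $2$ of the truth for all $0\le m\le d-1$, as we show in Section~\ref{sec:sharp}. For $m=0$ we recover the bound of Li and Shu. For $m\geq1$ the extreme points can form a much smaller set. For example, the body $\{(x,y)\in\R^{n/2}\oplus\R^{n/2}:\|x\|+\|y\|\le1\}$ has signature $\{0,1,n\}$, and its extreme points form a set of dimension only $n/2-1$. Theorem~\ref{thm:lower} shows that it still needs size at least $2\sqrt{n-1}-1$.

Let $s(I)$ denote the least size of a closed spectrahedral shadow with signature $I$. The two theorems give the following answer to the question of Roshchina and Tun\c{c}el.

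\begin{corollary}\label{cor:main}
Let $I$ be a finite set of nonnegative integers with $n=\max I-\min I\geq1$. Then
\[
\max\Big\{\sqrt{2n}-\tfrac12,\ 2\sqrt n-|I|\Big\}\ \le\ s(I)\ \le\ 2\sqrt n+\min\{9\log_2n+12,\ 2|I|\}.
\]
In particular, as $n\to\infty$, the largest value of $s(I)$ is $2\sqrt n+O(\log n)$, and $s(I)=(2+o(1))\sqrt n$ whenever $|I|=o(\sqrt n)$.
\end{corollary}

The term $\sqrt{2n}-\frac12$ is the usual dimension bound. We will see that every number in $[\sqrt2,2]$ is a limit of ratios $s(I)/\sqrt n$, and that the condition $|I|=o(\sqrt n)$ cannot be relaxed to $|I|\le c\sqrt n$ for any fixed $c>0$.

Section~\ref{sec:general} is devoted to Theorem~\ref{thm:upper}. We describe the construction in Section~\ref{sec:construction}, determine its faces in Section~\ref{sec:faces}, and bound its size in Sections~\ref{sec:selector} and~\ref{sec:proof}. Section~\ref{sec:optimal} deals with optimality: after some preparation in Section~\ref{sec:facts}, we prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:main} in Section~\ref{sec:lower}, and give matching examples in Section~\ref{sec:sharp}. Section~\ref{sec:conclusions} lists the questions that remain.

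\section{General construction}\label{sec:general}

In this section we prove Theorem~\ref{thm:upper}. Until Section~\ref{sec:proof} we assume that $\min I=0$ and $\max I=n\ge3$.

\subsection{Construction}\label{sec:construction}

We keep the basic idea of \cite{RT}, which is to cut disjoint caps from a ball by cylinders. However, we cannot afford a separate constraint for each element of $I$.

To see how to avoid this, let $\Sigma:=\{-1,1\}^h$ and consider the cross-polytope
\[
\{\tau\in\R^h:\iprod\sigma\tau\le h\text{ for all }\sigma\in\Sigma\}.
\]
It has $2^h$ facets, but with auxiliary variables it needs only $2h+1$ inequalities. The ball $\|\tau\|^2\le h$ is inscribed in it and touches the facets at the points of $\Sigma$. We place this picture in $\R^n$ with $h\approx\log_2n$, and bend the facets slightly into cylinders, so that every facial dimension occurs among them. We then deform the ball so that it protrudes through exactly those cylinders that we want. The deformation has to store the set $I$, and we will store it in the same matrix that describes the ball.

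Let $h:=\lceil\log_2n\rceil\ge2$, and put
\[
n_1:=\lfloor n/2\rfloor+1,\qquad n_j:=2^{j-2}\ \ (2\le j\le h-1),\qquad n_h:=\lceil n/2\rceil-2^{h-2}.
\]
These numbers add up to $n$. Since $2(h-1)\le 2^{h-1}<n\le2^h$, we have $n_1\ge h$ and $1\le n_h\le2^{h-2}$. In particular, the subset sums of $n_2,\dots,n_h$ are all the integers from $0$ to $\lceil n/2\rceil-1$. For $\sigma\in\Sigma$ define
\[
c(\sigma):=\sum_{j\ge2:\ \sigma_j=1}n_j+\begin{cases}1&\text{if }\sigma_1=-1,\\ n_1&\text{if }\sigma_1=1.\end{cases}
\]
The first case gives the values $1,\dots,\lceil n/2\rceil$ and the second gives $\lfloor n/2\rfloor+1,\dots,n$. Hence $c(\Sigma)=\{1,\dots,n\}$. Let
\[
E:=\{\sigma\in\Sigma: n-c(\sigma)\in I\}.
\]

A \emph{selector} for $E$ is a convex function $\phi:\R^h\to\R\cup\{+\infty\}$ that is continuous as a map into the extended real line, bounded below, finite at the origin, negative on $E$, and positive on $\Sigma\setminus E$. We construct a selector in Section~\ref{sec:selector}.

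Write $x\in\R^n$ as $(x^1,\dots,x^h)$ with $x^j\in\R^{n_j}$. Let $\tau\in\R^h$ be the vector of the first $h$ coordinates of $x$, all of which belong to the block $x^1$. For $\sigma\in\Sigma$ let $\hat\sigma:=(\sigma,0)\in\R^n$. Given a selector $\phi$ and numbers $\varepsilon,\delta>0$, put
\[
f_1(x):=\|x^1\|^2+\varepsilon\phi(\tau),\qquad f_j(x):=\|x^j\|^2\ \ (j\ge2),\qquad
g_\sigma(x):=\iprod{\hat\sigma}{x}+\delta\sum_{j:\ \sigma_j=1}f_j(x).
\]
The deformed ball, the cylinders and our set are
\begin{equation}\label{eq:S}
B:=\Big\{x:\sum_{j=1}^hf_j(x)\le h\Big\},\qquad C_\sigma:=\{x:g_\sigma(x)\le h\},\qquad S:=B\cap\bigcap_{\sigma\in\Sigma}C_\sigma .
\end{equation}

\subsection{Faces of the constructed set}\label{sec:faces}

We use the following standard facts; see \cite[Section~18]{Rockafellar} and \cite[Section~2.2]{RT}. The smallest face $F_{\min}(x,C)$ of a convex set $C$ that contains $x$ is the unique face with $x$ in its relative interior. It is the union of all segments in $C$, possibly degenerate, that have $x$ in their relative interior. Consequently,
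\begin{equation}\label{eq:minface}
F_{\min}(x,C\cap C')=F_{\min}(x,C)\cap F_{\min}(x,C').
\end{equation}
The signature of a direct sum $C\oplus C'$ is the Minkowski sum of the two signatures.

\begin{lemma}\label{lem:cylinder}
Let $g(x)=g_0(Px)+\iprod vx$, where $v\in\R^n$, $P$ is an orthogonal projection, and $g_0:P\R^n\to\R\cup\{+\infty\}$ is continuous, convex, and strictly convex where it is finite. Suppose that $g(0)<h$. Then $C=\{x:g(x)\le h\}$ is closed and has interior $\{x:g(x)<h\}$. Its nonempty proper faces are the affine spaces $x+(\ker P\cap v^\perp)$ with $g(x)=h$, and they are all exposed.
\end{lemma}
\begin{proof}
By continuity, $C$ is closed and $\{g<h\}$ is open. Suppose that $g(x)=h$. Convexity gives $g(tx)>h$ for $t>1$, so $x$ is a boundary point. If a segment in $C$ has $x$ in its relative interior, then $g$ is constant on that segment. By strict convexity its direction lies in $\ker P$, and then also in $v^\perp$. Conversely, $g$ is constant on $x+(\ker P\cap v^\perp)$, so this space is $F_{\min}(x,C)$. A supporting hyperplane at $x$ cuts out a proper face containing $F_{\min}(x,C)$. The two faces are affine spaces of the same dimension, so they coincide.
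\end{proof}

\begin{lemma}\label{lem:signature}
For every selector $\phi$ for $E$ there are $\varepsilon,\delta>0$ such that the set $S$ in \eqref{eq:S} is compact, is facially exposed, and has signature $I$.
\end{lemma}
\begin{proof}
Choose $\theta>0$ with $\phi\ge-\theta$. The set $B$ is closed and $\|x\|^2\le h+\varepsilon\theta$ on it. Hence $B$ is compact, and each $f_j$ is bounded on $B$.

We first choose $\varepsilon$. Let $T_\sigma:=\{x\in B:\iprod{\hat\sigma}x\ge h\}$. Since $\|\hat\sigma\|^2=h$, every $x\in T_\sigma$ satisfies
\begin{equation}\label{eq:cap}
\|x-\hat\sigma\|^2\le\|x\|^2-h\le-\varepsilon\phi(\tau)\le\varepsilon\theta .
\end{equation}
Take $\varepsilon$ so small that $\varepsilon\phi(0)<h$, that $\varepsilon\theta<1$, and that $\phi$ is positive at all points at distance at most $\sqrt{\varepsilon\theta}$ from $\Sigma\setminus E$. Distinct points of $\Sigma$ are at distance at least $2$, so the sets $T_\sigma$ are pairwise disjoint. Moreover, \eqref{eq:cap} forces $\phi(\tau)\le0$, so $T_\sigma$ is empty for $\sigma\notin E$. For $\sigma\in E$ we have $\sum_jf_j(\hat\sigma)=h+\varepsilon\phi(\sigma)<h$. Hence there is a point $x_\sigma\in\interior B$ with $\iprod{\hat\sigma}{x_\sigma}>h$.

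As $\delta\to0$, the function $g_\sigma$ tends to $\iprod{\hat\sigma}{\cdot}$ uniformly on the compact set $B$. We can therefore fix $\delta>0$ such that
\begin{itemize}
\item[(a)] $g_\sigma(0)<h$ for all $\sigma\in\Sigma$;
\item[(b)] for each $x\in B$, at most one $\sigma\in\Sigma$ has $g_\sigma(x)\ge h$, and such a $\sigma$ lies in $E$;
\item[(c)] $g_\sigma(x_\sigma)>h$ for all $\sigma\in E$.
\end{itemize}

Lemma~\ref{lem:cylinder} now applies to $B$, with $P=\Id$ and $v=0$, and shows that all its boundary points are exposed points. It also applies to $C_\sigma$, with $v=\hat\sigma$ and with $P$ the projection onto the blocks $x^j$ for which $\sigma_j=1$. The vector $\hat\sigma$ is orthogonal to $\ker P$ if $\sigma_1=1$, and lies in $\ker P$ otherwise. So the nonempty proper faces of $C_\sigma$ are affine spaces of codimension $c(\sigma)$.

Let $x\in S$. If $x$ is on the boundary of $B$, then $F_{\min}(x,S)=\{x\}$. Otherwise, by (b), either $x\in\interior S$, or $x$ lies on the boundary of exactly one of the sets in \eqref{eq:S}, namely some $C_\sigma$ with $\sigma\in E$. In the latter case \eqref{eq:minface} gives $\dim F_{\min}(x,S)=n-c(\sigma)$. This case occurs for each $\sigma\in E$: the segment $[0,x_\sigma]$ lies in $\interior B$, it contains a point with $g_\sigma=h$ by (a) and (c), and this point belongs to $S$ by (b). Also, $0\in\interior S$, and the compact set $S$ has an extreme point. The signature of $S$ is therefore
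\[
\{0,n\}\cup\{n-c(\sigma):\sigma\in E\}=I .
\]

Finally, let $x$ be a boundary point of $S$. For each of the sets $B$, $C_\sigma$ that has $x$ on its boundary, take an affine function that is nonnegative on this set and vanishes there exactly on the minimal face of $x$. By \eqref{eq:minface}, the sum of these functions exposes $F_{\min}(x,S)$.
\end{proof}

\subsection{An inexpensive selector}\label{sec:selector}

We first express membership in $E$ as the solvability of a linear system. This is essentially a span program in the sense of Karchmer and Wigderson \cite{KW}. The square-root saving comes from splitting the variables into two halves, a familiar device in Boolean complexity that Hrube\v{s} and Talebanfard \cite{HT} used to separate subsets of the cube by polytopes with small extended formulations. Put $\mu:=2^{\lceil h/2\rceil-1}$, and note that
\begin{equation}\label{eq:mu}
\mu\le2^{(h-1)/2}<\sqrt n .
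\end{equation}

\begin{lemma}\label{lem:span}
There are a nonempty affine subspace $\mathcal A$ of a Euclidean space, and linear maps $L_{j,\omega}$ from that space to $\R^\mu$, for $1\le j\le h$ and $\omega=\pm1$, such that for every $\sigma\in\Sigma$
\[
\sigma\in E\quad\Longleftrightarrow\quad\text{some }y\in\mathcal A\text{ satisfies }L_{j,\sigma_j}y=0\text{ for all }j .
\]
\end{lemma}
\begin{proof}
Let $h':=\lceil h/2\rceil<h$. Write the elements of $\Sigma$ as pairs $(v,w)$, where $v=(v_1,\dots,v_{h'})$ and $w=(w_{h'+1},\dots,w_h)$. The vector $y$ has a coordinate $\alpha_v$ for each $v$, and a coordinate $\beta_{w,j}$ for each $w$ and each $j>h'$. Define $\mathcal A$ by
\[
\sum_v\alpha_v=1,\qquad\qquad\sum_{j>h'}\beta_{w,j}=\sum_{v:\ (v,w)\notin E}\alpha_v\quad\text{for each }w .
\]
This space is nonempty, because each $\beta_{w,j}$ appears in just one equation. For $j\le h'$, let $L_{j,\omega}y$ list the $\alpha_v$ with $v_j\ne\omega$. For $j>h'$, let it list the $\beta_{w,j}$ with $w_j=\omega$. Each list has at most $\mu$ entries, and we pad it with zeros.

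Fix $\sigma=(v^*,w^*)$. The conditions with $j\le h'$ force $\alpha_{v^*}=1$ and $\alpha_v=0$ for $v\ne v^*$. For each $w\ne w^*$, the conditions with $j>h'$ leave at least one $\beta_{w,j}$ free, so the equation indexed by $w$ can be satisfied. They force all $\beta_{w^*,j}$ to vanish, so the equation indexed by $w^*$ holds if and only if $\sigma\in E$.
\end{proof}

For $0<\eta\le1$ let $Q:=(-1-\eta,1+\eta)^h$. Define
\begin{equation}\label{eq:psi}
\psi(\tau):=\min_{y\in\mathcal A}\ \sum_{j=1}^h\sum_{\omega=\pm1}\frac{\|L_{j,\omega}y\|^2+\eta}{1+\eta-\omega\tau_j}\qquad(\tau\in Q),
\end{equation}
and let $\psi=+\infty$ outside $Q$. The minimum is attained, since a nonnegative quadratic function attains its infimum on an affine space.

\begin{lemma}\label{lem:selector}
There are $\theta>0$ and $\eta\in(0,1]$ such that $\phi:=\psi-\theta$ is a selector for $E$.
\end{lemma}
\begin{proof}
Each summand in \eqref{eq:psi} is jointly convex in $(y,\tau)$. Hence $\psi$ is convex and nonnegative, and it is finite, and thus continuous, on $Q$. The numerators are at least $\eta$, so $\psi$ tends to $+\infty$ at the boundary of $Q$.

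It remains to check the signs. At $\tau=\sigma\in\Sigma$, the denominator is $\eta$ for $\omega=\sigma_j$ and $2+\eta$ for $\omega=-\sigma_j$. If $\sigma\in E$, take $y$ as in Lemma~\ref{lem:span}. Then
\[
\psi(\sigma)\le h+\frac12\sum_j\big(\|L_{j,-\sigma_j}y\|^2+1\big),
\]
and the right-hand side does not depend on $\eta$. Choose $\theta$ larger than all these bounds. If $\sigma\notin E$, then $\gamma_\sigma:=\min_{y\in\mathcal A}\sum_j\|L_{j,\sigma_j}y\|^2$ is positive, and $\psi(\sigma)\ge\gamma_\sigma/\eta$. For small $\eta$ this exceeds $\theta$ for all $\sigma\notin E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

\begin{proof}
Taking the direct sum with $\R^{\min I}$ shifts the signature and preserves closedness, facial exposedness and size. We may therefore assume that $\min I=0$.

We start from the standard representation of a ball of size about $2\sqrt n$, in which the coordinates are arranged in a nearly square matrix. Suppose that $x\in\R^n$ is divided into $l$ blocks $x^j$ of lengths $n_j$. Put $b:=\lceil\sqrt n\,\rceil$, $a_j:=\lceil n_j/b\rceil$ and $a:=\sum_ja_j$, so that
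\begin{equation}\label{eq:ab}
a+b<2\sqrt n+l+1 .
\end{equation}
Let $Y(x)$ be the $a$-by-$b$ matrix obtained by writing each block $x^j$ into its own $a_j$ rows and filling the unused positions with zeros. For $X\in\Sym^a$, let $\tr_jX$ be the sum of the diagonal entries in these $a_j$ rows. Then $\tr_j\big(Y(x)Y(x)^\top\big)=\|x^j\|^2$. By the Schur complement, $X\succeq Y(x)Y(x)^\top$ is a linear matrix inequality of size $a+b$.

\emph{The bound $2\sqrt n+2|I|$.} It is proved in \cite[Theorem~1.1 and Section~2.3]{RT} that the inequalities
\[
\|x\|^2\le1,\qquad \big(x_{i+1}+1/\sqrt2\big)^2+x_{i+2}^2+\dots+x_n^2\le(8/5)^2\quad(i\in I\setminus\{0,n\})
\]
define a compact, facially exposed set with signature $I$. Cut the list of coordinates after each position $i\in I\setminus\{0,n\}$, which gives $l=|I|-1$ blocks. Each of the $l$ inequalities bounds a sum of terms $\|x^j\|^2$ from above by an affine function. We may thus replace $\|x^j\|^2$ by $\tr_jX$ and require $X\succeq Y(x)Y(x)^\top$. The size is $a+b+l<2\sqrt n+2|I|$. This also settles the theorem for $n\le2$, where $2|I|\le6$.

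\emph{The bound $2\sqrt n+9\log_2n+12$.} Let $n\geq3$. Take the selector of Lemma~\ref{lem:selector} and the set $S$ of Lemma~\ref{lem:signature}. Only the size of $S$ remains to be estimated. We use the $l=h$ blocks of Section~\ref{sec:construction}. For $n\ge3$ we have $b\le\frac32\sqrt n$, so \eqref{eq:mu} gives
\[
3a_1\ge\frac{3n_1}b>\frac{3n}{2b}\ge\sqrt n>\mu .
\]
Hence the $\mu+1$ entries of the vector $\sqrt\varepsilon\,(L_{j,\omega}y,\sqrt\eta)$ fit into the $a_1$ rows of the first block, using three columns. Doing this for each of the $2h$ pairs $(j,\omega)$, with zeros elsewhere, gives an $a$-by-$6h$ matrix $H(y)$ that is affine in $y$. Let $\Delta(\tau)\in\Sym^{6h}$ be the diagonal matrix with the entry $1+\eta-\omega\tau_j$ in each of the three positions belonging to $(j,\omega)$.

Introduce auxiliary variables $X\in\Sym^a$, $y\in\mathcal A$ and $z\in\R^h$. Write $u_1:=\tr_1X-\varepsilon\theta$ and $u_j:=\tr_jX$ for $j\ge2$. We claim that $x\in S$ if and only if these variables can be chosen to satisfy
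\begin{equation}\label{eq:big}
\begin{pmatrix}X&Y(x)&H(y)\\ Y(x)^\top&\Id_b&0\\ H(y)^\top&0&\Delta(\tau)\end{pmatrix}\succeq0
\end{equation}
and
\begin{equation}\label{eq:small}
\sum_ju_j\le h,\qquad\sum_jz_j\le h,\qquad z_j\ge\tau_j+\delta u_j,\quad z_j\ge-\tau_j\quad(1\le j\le h).
\end{equation}

Each triple of columns of $H(y)$ contains the nonzero entry $\sqrt{\varepsilon\eta}$, so \eqref{eq:big} forces the diagonal of $\Delta(\tau)$ to be positive. Thus \eqref{eq:big} is equivalent to
\begin{equation}\label{eq:schur}
\tau\in Q,\qquad X\succeq Y(x)Y(x)^\top+H(y)\Delta(\tau)^{-1}H(y)^\top .
\end{equation}
The last term is supported on the rows and columns of the first block, and its trace is $\varepsilon$ times the sum in \eqref{eq:psi}. So \eqref{eq:schur} implies $u_j\ge f_j(x)$ for all $j$. Conversely, if $\tau\in Q$, we obtain $u_j=f_j(x)$ for all $j$ by choosing $y$ to be a minimiser in \eqref{eq:psi} and taking equality in \eqref{eq:schur}. The claim now follows from the definition of $B$ and the identity
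\[
\max_{\sigma\in\Sigma}g_\sigma(x)=\sum_{j=1}^h\max\{\tau_j+\delta f_j(x),\,-\tau_j\}.
\]

After $\mathcal A$ is parametrised, \eqref{eq:big} and \eqref{eq:small} form one block diagonal inequality as in \eqref{eq:shadow}. By \eqref{eq:ab} its size is
\[
(a+b+6h)+(2h+2)<2\sqrt n+9h+3<2\sqrt n+9\log_2n+12 .\qedhere
\]
\end{proof}

\section{Optimal realisations}\label{sec:optimal}

To prove Theorem~\ref{thm:lower} we descend through a chain of faces, passing at each step to the minimal face of a generic boundary point. A large drop in dimension means that the boundary is curved in many directions. This gives a large linear space of derivatives of a factor of the matrix that exposes the next face. The main observation is that each of these derivatives in turn defines an inequality valid on the next face. If the later faces can only be exposed by matrices of high rank, then little room is left for the derivatives, and so the steps of the chain compete with each other.

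\subsection{Essential facts about faces of shadows}\label{sec:facts}

Fix a nonempty closed set $C$ with a representation \eqref{eq:shadow} of size $d$. Let $A(x):=A_0+\sum_ix_iA_i$, and let $\K$ be the span of the matrices $B_j$. A \emph{witness} of $x\in C$ is a positive semidefinite matrix in $A(x)+\K$. For a subspace $R\subseteq\R^d$, let $\Sym(R)$ be the space of symmetric matrices with range contained in $R$.

Let $F$ be a nonempty face of $C$. The witnesses of the points of $F$ form a convex subset of $\Sym^d_+$, so one of their ranges contains all the others. Denote this range by $R(F)$, and put
\[
\K(F):=\K\cap\Sym(R(F)),\qquad D(F):=\{Z\in\Sym(R(F)):Z\succeq0,\ Z\perp\K(F)\}.
\]
If $G\subseteq F$, then $R(G)\subseteq R(F)$ and $\K(G)\subseteq\K(F)$. Two witnesses of a point $x\in F$ differ by an element of $\K(F)$. Therefore each $Z\in D(F)$ defines a nonnegative affine function on $F$ by
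\[
\ell_Z(x):=\iprod ZX,\qquad X\text{ any witness of }x .
\]
The next lemma is a form of facial reduction \cite{BW}.

\begin{lemma}\label{lem:dual}
Let $G\subsetneq F$ be nonempty faces of $C$.
\begin{enumerate}
\item A point $x\in F$ has a witness with range $R(F)$ if and only if $x\in\relint F$.
\item Let $0\neq Z\in D(F)$. Then $\ell_Z$ is positive on $\relint F$. For $x\in\relint G$, we have $\ell_Z(x)=0$ if and only if $ZR(G)=\{0\}$.
\item There is a nonzero $Z\in D(F)$ with $ZR(G)=\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Some $x'\in F$ has a witness with range $R(F)$. Any $x\in\relint F$ is a convex combination, with positive weights, of $x'$ and a point of $F$. The same combination of witnesses has range $R(F)$. Conversely, suppose that $x\in F$ has a witness $X$ with range $R(F)$, and let $X'$ be a witness of any $x'\in F$. For small $t>0$, the matrix $X+t(X-X')$ is a witness of $x+t(x-x')$. This point lies in $C$, and hence in the face $F$. So $x\in\relint F$ by \cite[Theorem~6.4]{Rockafellar}.

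(ii) This follows from (i), applied to $F$ and to $G$, because two positive semidefinite matrices are orthogonal exactly when their ranges are.

(iii) Let $X$ be a witness of some $x\in\relint G$. Since $x\notin\relint F$, part (i) shows that the affine space $X+\K(F)$ misses the interior of the cone $\Sym^d_+\cap\Sym(R(F))$ in $\Sym(R(F))$. Separating the two sets gives a nonzero $Z\in D(F)$ with $\iprod ZX=0$. Now apply (ii).
\end{proof}

For nonempty faces $G\subsetneq F$ we can thus define
\[
\rho(F,G):=\min\{\rank Z:0\ne Z\in D(F),\ ZR(G)=\{0\}\},
\]
and we have
\begin{equation}\label{eq:rho}
1\le\rho(F,G)\le\dim R(F)-\dim R(G).
\end{equation}
Call a linear space $\Y$ of $d$-by-$\rho$ matrices \emph{admissible for $F$} if $YY^\top\in D(F)$ for every $Y\in\Y$.

We also need two facts from semialgebraic geometry; see \cite[Chapters~2, 6 and~7]{vdD}. First, projections of semialgebraic sets are semialgebraic. In particular $C$ is semialgebraic, and so is each face $F=C\cap\aff F$. Second, semialgebraic choice and smooth cell decomposition give the following \emph{selection property}. If $U\subseteq\R^q$ is an open ball and a semialgebraic set $W\subseteq U\times\R^l$ projects onto $U$, then $W$ contains the graph of a $C^2$ map defined on some open ball inside $U$.

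\subsection{Lower bounds}\label{sec:lower}

The first lemma of this section produces large admissible spaces, and the second limits their dimension.

\begin{lemma}\label{lem:curvature}
Let $F$ be a nonempty face of $C$ that is not an affine space. There are a nonempty face $G\subsetneq F$ and a space $\Y$ of $d$-by-$\rho(F,G)$ matrices, admissible for $G$, such that
\[
\dim\Y\ge\dim F-\dim G-1 .
\]
\end{lemma}
\begin{proof}
The face $F$ is closed, so its relative boundary is nonempty. Put $q:=\dim F-1$. If $q=0$, let $G$ be an endpoint and $\Y=\{0\}$. Assume from now on that $q\ge1$.

Choose affine coordinates $(u,t)\in\R^q\times\R$ on $\aff F$ in which $(0,0)$ is a relative boundary point and $(0,1)\in\relint F$. The convex semialgebraic function $f(u):=\inf\{t:(u,t)\in F\}$ is finite on an open ball $U$ around $0$. For $u\in U$, the point $x(u):=(u,f(u))$ lies on the relative boundary of $F$. We will replace $U$ by smaller open balls several times.

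By the selection property we may assume that $f$ is $C^2$ on $U$. For $v\in U$, every nonzero affine function that is nonnegative on $F$ and vanishes at $x(v)$ is then a positive multiple of
\[
\lambda_v(u,t):=t-f(v)-\iprod{\nabla f(v)}{u-v}.
\]
By Lemma~\ref{lem:dual}, the number $\rho\big(F,F_{\min}(x(v),F)\big)$ is the least $\rho$ for which some $V\in\R^{d\times\rho}$ satisfies
\begin{equation}\label{eq:V}
VV^\top\in D(F),\qquad\ell_{VV^\top}=\lambda_v .
\end{equation}
For each $\rho$, condition \eqref{eq:V} is semialgebraic in $(v,V)$. So the least $\rho$ is an integer-valued semialgebraic function of $v$, and we may assume that it is constant on $U$. By the selection property we may also assume that, for this $\rho$, there is a $C^2$ map $v\mapsto V(v)$ satisfying \eqref{eq:V} on $U$. Finally, we may assume that the Hessian $\nabla^2f$ has constant rank $\kappa$ on $U$.

Let $\Lambda$ be a nonempty level set of $\nabla f$ in $U$. By the constant rank theorem it is a manifold of dimension $q-\kappa$. It is also the set of minimisers over $U$ of $f$ minus a linear function. Hence $\Lambda$ is convex and $f$ is affine on it. Fix $u\in\relint\Lambda$, and let $G:=F_{\min}(x(u),F)$. Then $\rho(F,G)=\rho$ and $G$ contains $x(\Lambda)$, so
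\begin{equation}\label{eq:kappa}
\kappa\ge q-\dim G=\dim F-\dim G-1 .
\end{equation}

Let $\Pi$ be the orthogonal projection onto $R(G)$. Lemma~\ref{lem:dual}(ii) gives $\Pi V(u)=0$. Therefore
\[
Y(\xi):=\lim_{t\to0}t^{-1}\,\Pi V(u+t\xi)
\]
exists and is linear in $\xi\in\R^q$. Let $\Y$ be the image of this linear map. Every $M\in\Sym(R(G))$ satisfies $M=\Pi M\Pi$, and hence
\begin{equation}\label{eq:limit}
\iprod M{Y(\xi)Y(\xi)^\top}=\lim_{t\to0}t^{-2}\iprod M{V(u+t\xi)V(u+t\xi)^\top}.
\end{equation}
If $M\in\K(G)\subseteq\K(F)$, the right-hand side is zero by \eqref{eq:V}. The columns of $Y(\xi)$ lie in $R(G)$, so $\Y$ is admissible for $G$.

Now let $M$ be a witness of $x(u)$. By \eqref{eq:V} and Taylor's formula, the right-hand side of \eqref{eq:limit} equals
\[
\lim_{t\to0}t^{-2}\lambda_{u+t\xi}(x(u))=\tfrac12\,\xi^\top\nabla^2f(u)\,\xi .
\]
The Hessian is positive semidefinite, so $Y(\xi)=0$ implies $\nabla^2f(u)\xi=0$. Hence $\dim\Y\ge\kappa$, and \eqref{eq:kappa} completes the proof.
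\end{proof}

\begin{lemma}\label{lem:room}
Let $F_0\subsetneq\dots\subsetneq F_j$ be nonempty faces of $C$, and put $\rho_i:=\rho(F_i,F_{i-1})$. Every space $\Y$ of $d$-by-$\rho$ matrices that is admissible for $F_j$ satisfies
\[
\dim\Y\le\rho\Big(\dim R(F_j)-\sum_{i=1}^j(\rho_i-1)\Big).
\]
\end{lemma}
\begin{proof}
The columns of each $Y\in\Y$ lie in $R(F_j)$, which proves the case $j=0$. We proceed by induction. Let $j\ge1$, and let $\Pi$ be the orthogonal projection onto $R(F_{j-1})$. For $M\in\K(F_{j-1})\subseteq\K(F_j)$ and $Y\in\Y$ we have
\[
\iprod M{\Pi YY^\top\Pi}=\iprod M{YY^\top}=0 .
\]
So $\Pi\Y$ is admissible for $F_{j-1}$, and the induction hypothesis bounds its dimension.

It remains to bound the kernel $\Y_0:=\{Y\in\Y:\Pi Y=0\}$. The columns of its elements lie in $W:=R(F_j)\cap R(F_{j-1})^\perp$. For a nonzero $Y\in\Y_0$, the matrix $YY^\top$ is a nonzero element of $D(F_j)$ that annihilates $R(F_{j-1})$, so $\rank Y\ge\rho_j$. We now argue as in the Singleton bound for rank-metric codes \cite{Delsarte}. By \eqref{eq:rho}, $W$ has a subspace $W'$ of dimension $\rho_j-1$. No nonzero element of $\Y_0$ has all its columns in $W'$, and so
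\[
\dim\Y_0\le\rho\,(\dim W-\dim W')=\rho\big(\dim R(F_j)-\dim R(F_{j-1})-(\rho_j-1)\big).
\]
Adding this to the bound for $\dim\Pi\Y$ gives the result.
\end{proof}

Together, the two lemmas restrict the individual gaps in the signature.

\begin{theorem}\label{thm:chain}
Let $C$ be a closed spectrahedral shadow of size $d$ whose signature $I$ has at least two elements. There are nonempty faces $F_0\subsetneq\dots\subsetneq F_k=C$ with $\dim F_0=\min I$, and integers $p\ge0$ and $\rho_1,\dots,\rho_k\ge1$, such that
\[
p+\rho_1+\dots+\rho_k=d,\qquad\dim F_j-\dim F_{j-1}\le1+\rho_j\,(p+j-1)\quad(1\le j\le k).
\]
\end{theorem}
\begin{proof}
Starting from $C$, apply Lemma~\ref{lem:curvature} repeatedly until an affine space is reached, and number the resulting faces from the bottom. Since $C$ is closed, the direction of the affine space $F_0$ lies in the lineality space of $C$. Every nonempty face contains a translate of the lineality space, so $\dim F_0=\min I$.

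Put $\rho_j:=\rho(F_j,F_{j-1})$ and $p:=d-\sum_j\rho_j$. By \eqref{eq:rho} we have $p\ge0$ and
\[
\dim R(F_{j-1})\le d-\sum_{i\ge j}\rho_i=p+\sum_{i<j}\rho_i .
\]
Lemma~\ref{lem:curvature} provides a space of $d$-by-$\rho_j$ matrices, admissible for $F_{j-1}$, of dimension at least $\dim F_j-\dim F_{j-1}-1$. By Lemma~\ref{lem:room} and the last inequality, its dimension is at most $\rho_j(p+j-1)$.
\end{proof}

For a spectrahedron we have $\K=\{0\}$, so every $\rho_j$ in this proof equals $1$. The signature $\{0,n\}$ then needs size at least $n$, in agreement with \cite{LiShu}. Projections are therefore essential in Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the chain given by Theorem~\ref{thm:chain}, and put $l:=k-1$. Then $0\le l\le m$. Adding the $k$ inequalities gives
\[
n\le k+(d-p)(p+l)-\sum_{j=1}^k\rho_j(k-j)\le k+\left\lfloor\frac{(d+l)^2}4\right\rfloor-\binom k2=N(d,l).
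\]
In particular $n-1\le(d+m)^2/4$, which is the first assertion. For $0\le i\le d-1$ we have
\[
N(d,i+1)-N(d,i)=\left\lfloor\frac{d+i+1}2\right\rfloor-i>0 .
\]
Hence $N(d,l)\le N(d,m)$ when $m\le d-1$, which gives the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bound is Theorem~\ref{thm:upper}. Let $d=s(I)$. Theorem~\ref{thm:lower} gives $d\ge2\sqrt{n-1}-|I|+2\ge2\sqrt n-|I|$. By \eqref{eq:rho}, a chain of nonempty faces has at most $d+1$ members, so the theorem also applies with $m=d-1$. This gives $n\le N(d,d-1)=\binom{d+1}2$, and hence $d\ge\sqrt{2n}-\frac12$. The statement about the largest value follows by taking $I=\{0,n\}$ in the lower bound.
\end{proof}

\subsection{Better constructions for special signatures}\label{sec:sharp}

The bound $n\le N(d,m)$ is attained for $m=d-1$ by the cone $\Sym^d_+$. For $m=0$ and $d\geq2$ it is attained by the paraboloid $\{(Y,t):\tr YY^\top\le t\}$, where $Y$ is a $\lfloor d/2\rfloor$-by-$\lceil d/2\rceil$ matrix. This set is the image of $\{(Y,X):X\succeq YY^\top\}$ under the map $(Y,X)\mapsto(Y,\tr X)$. The next theorem covers the remaining values of $m$.

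\begin{theorem}\label{thm:sharp}
For all integers $d,m$ with $1\le m\le d-2$ there is a compact spectrahedral shadow of size $d$ and dimension $N(d,m)-2$ whose signature $I$ has at most $m+2$ elements. If $m\ge2$, then $s(I)=d$.
\end{theorem}
\begin{proof}
Write $d=a+m+b$ with $a,b\ge1$ and $|a-b|\le1$. Partition $M\in\Sym^d$ into blocks $M_{ij}$ according to the sizes $a,m,b$, and put $t_i:=\tr M_{ii}$. Define
\begin{align*}
\mathcal L&:=\{M\in\Sym^d:M_{33}=(t_1+t_2)\Id_b,\ \ 2t_1+t_2=1\},\\
\K&:=\big\{\diag\big(K,\,-\tfrac2m(\tr K)\Id_m,\,-(\tr K)\Id_b\big):K\in\Sym^a\big\}.
\end{align*}
Then $\mathcal L+\K=\mathcal L$, and $P:=\mathcal L\cap\Sym^d_+$ is compact and contains a positive definite matrix. Let $\pi$ be a linear map on $\Sym^d$ with kernel $\K$, and let $C:=\pi(P)$. In affine coordinates on $\pi(\mathcal L)$, the set $C$ is a shadow of size $d$, and the witnesses of a point are its preimages in $P$. Its dimension is
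\[
\binom{d+1}2-\binom{b+1}2-1-\binom{a+1}2=(a+m)(b+m)-\binom m2-1=N(d,m)-2 .
\]

Let $G$ be a nonempty proper face of $C$, and put $R:=R(G)$ and $r:=\dim R$. By Lemma~\ref{lem:dual}(iii), some nonzero $Z\succeq0$ is orthogonal to $\K$ and annihilates $R$. Orthogonality to $\K$ means that
\[
Z_{11}=\big(\tfrac2m\tr Z_{22}+\tr Z_{33}\big)\Id_a ,
\]
and the scalar is positive because $Z\ne0$. Thus $R$ contains no nonzero vector supported on the first block. It follows that $r\le m+b$ and $\K\cap\Sym(R)=\{0\}$. The preimage of $G$ in $P$ is a face of $P$ that lies in $\Sym(R)$ and contains a matrix with range $R$, so it equals $P\cap\Sym(R)$. The map $\pi$ is injective on this set, and hence $\dim G=\dim(\mathcal L\cap\Sym(R))$.

The block $M_{33}$ is positive definite for every $M\in P$. So $R$ projects onto the last $b$ coordinates, $r\ge b$, and the map $M\mapsto M_{33}$ sends $\Sym(R)$ onto $\Sym^b$. If $r=b$, this map is bijective. The equation $M_{33}=(t_1+t_2)\Id_b$ then has at most a line of solutions in $\Sym(R)$, and $G$ is a point. If $r>b$, then $R$ contains a nonzero vector $v$ whose last $b$ coordinates vanish. The matrix $vv^\top$ shows that $M\mapsto(M_{33},t_1+t_2)$ sends $\Sym(R)$ onto $\Sym^b\times\R$, and so
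\[
\dim G=\binom{r+1}2-\binom{b+1}2-1 .
\]
In both cases $\dim G$ depends only on $r\in\{b,\dots,b+m\}$. Counting $C$ itself, we get $|I|\le m+2$.

Finally, let $m\ge2$ and suppose that $s(I)<d$. After padding with zeros, $I$ has a closed realisation of size $d-1$. Theorem~\ref{thm:lower} then gives
\[
N(d,m)-2\le N(d-1,m)=N(d,m)-\lfloor(d+m)/2\rfloor .
\]
This is impossible, because $d+m\ge6$.
\end{proof}

Fix $0<\alpha<1$, take $m=\lfloor\alpha d\rfloor$ and let $d\to\infty$. The signatures of Theorem~\ref{thm:sharp} then satisfy
\[
\frac{s(I)}{\sqrt n}\longrightarrow\frac2{\sqrt{1+2\alpha-\alpha^2}},\qquad|I|\le(2\alpha+o(1))\sqrt n .
\]
As $\alpha$ varies, the limit takes every value in $(\sqrt2,2)$. This proves the two claims made after Corollary~\ref{cor:main}. Complete signatures lie at the cheap end of this range.

\begin{corollary}\label{cor:complete}
We have $s(\{0,1,\dots,n\})=\sqrt{2n}+O(n^{1/4})$.
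\end{corollary}
\begin{proof}
The lower bound is part of Corollary~\ref{cor:main}. For $n\ge2$, let $e$ be the largest integer with $\binom{e+1}2+e\le n$, and put $l:=n-\binom{e+1}2$. Then $e\le\sqrt{2n}$ and $e\le l\le2e+1$. By Theorem~\ref{thm:upper}, some closed shadow $S$ of size $O(\sqrt e)$ has signature $\{0,\dots,l\}$. Consecutive facial dimensions of $\Sym^e_+$ differ by at most $e$. Hence $\Sym^e_+\oplus S$ has signature $\{0,\dots,n\}$, and its size is $e+O(\sqrt e)$.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusions}

\renewcommand{\theenumi}{\arabic{enumi}.}

Once projections are allowed, the optimal size of a closed realisation has order $\sqrt{\max I-\min I}$ for every signature $I$ with at least two elements. The arithmetic structure of $I$ affects only the leading constant, which lies between $\sqrt2$ and $2$. We have determined this constant for all signatures with $|I|=o(\sqrt n)$, for complete signatures, and for the family in Theorem~\ref{thm:sharp}. The following questions are not answered by our results.

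\begin{enumerate}
\item Is the logarithmic term in Theorem~\ref{thm:upper} necessary, or is $s(I)\le2\sqrt n+O(1)$ for every $I$?

\item What is the asymptotic behaviour of $s(I)/\sqrt n$ for the squares and for the primes (together with zero), two of the sequences singled out in \cite[Section~4.1]{RT}? Both have too many elements for Corollary~\ref{cor:main} to decide this.

\item What is the typical value of $s(I)/\sqrt n$ when $I$ is a uniformly random subset of $\{0,\dots,n\}$ containing $0$ and $n$? By Theorem~\ref{thm:lower}, a constant below $2$ would require realisations that have chains of faces of length proportional to $\sqrt n$.
\end{enumerate}

\end{document}
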